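\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{mainalg}{Main algorithm}

\newcommand{\Gs}{G^{*}}
\newcommand{\bigO}{\mathcal O}

\title{A short proof that exact discovery is polynomial\\
when the optimal Bayesian network has small components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the highest-scoring causal Bayesian network on $p$ variables is NP-hard.
Rios, Moffa and Kuipers state that it can nevertheless be found, and proved
optimal, in polynomial time whenever its connected components have
$\bigO(\log p)$ nodes, and in quadratic time when it is a matching. We give a
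short proof of both statements from a single exchange inequality. The algorithm
is the usual dynamic programme, run over subsets of colours in place of subsets
of nodes, with competing candidates merged by minimum cuts. It takes time
$6^{\kappa}p^{\bigO(1)}$, where $\kappa$ is the size of the largest component of
the optimum and need not be known. No pruning rules or path-search bounds are
used. The proof also closes a gap, since the original divide-and-conquer scheme
can meet an NP-hard subproblem already for $\kappa=3$.
\end{abstract}

\section{Introduction}

\emph{Causal Bayesian networks} describe a system of random variables by a
directed acyclic graph (DAG), and score-based \emph{causal discovery} asks for
the DAG that fits the data best. The best tree can be found in polynomial time
\citep{chow1968}, but the general problem is NP-hard even with bounded in-degree
\citep{chickering1996}. The standard dynamic programme visits all $2^p$ subsets
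of the $p$ variables \citep{koivisto2004,silander2006}. Imposing sparsity does
not help by itself: finding the best network among those whose components have
at most three nodes is still NP-hard \citep{gruttemeier2022}.

\citet{rios2025} proposed instead to exploit sparsity that the overall optimum
happens to have. Their main result is that exact discovery, including a proof of
optimality, is polynomial when the components of the optimum have logarithmic
size, and quadratic when the optimum is a matching. Their argument combines a
pruned search over node orders, bounds from spanning trees, and a
divide-and-conquer scheme that joins blocks of nodes along cycles. Its running
time rests on the blocks staying as small as the components of the optimum,
which can fail. We know of no other proof.

Here we prove the result by a more direct route. One inequality shows that two
networks can be merged without losing any component that either has right. With
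this operation, a dynamic programme over $\bigO(\log p)$ colours recovers all
the components without first locating them. Colour coding is due to
\citet{alon1995}, and has been used in structure learning for networks with few
edges \citep{gruttemeier2022} and for local search \citep{gruttemeier2021}.
Recombining two solutions through a tractable subproblem is the idea behind
optimised crossover \citep{aggarwal1997} and fusion moves \citep{lempitsky2010}.
Our certificate is the partition bound of \citet{yuan2013}, which
\citet{rios2025} also use. The step we believe to be new is the merge of
Theorem~\ref{th:merge}. The proof quotes two classical tools, minimum cuts and
perfect hash families, and no result about Bayesian networks.

Section~\ref{sec:cert} gives the inequality and the certificate, and
Section~\ref{sec:lower} the merge and the dynamic programme. The main result
follows in Section~\ref{sec:poly}, which completes the proof.
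Section~\ref{sec:compare} explains the gap in the earlier argument, and
Section~\ref{sec:discussion} concludes.

\subsection{Preliminaries}

Let $V=\{1,\dots,p\}$ with $p\ge2$. Each node $v$ has a family of permitted
parent sets $P\subseteq V\setminus\{v\}$, including $\emptyset$, with real
scores $\sigma(v,P)$. A \emph{network on} $X\subseteq V$ is a DAG $G$ with node
set $X$ whose parent sets $G(v)$ are all permitted. For $A\subseteq X$ we write
\[
\sigma_A(G)=\sum_{v\in A}\sigma(v,G(v)),\qquad \sigma(G)=\sigma_X(G).
\]
A network on $V$ is \emph{optimal} if it maximises $\sigma$. The
\emph{components} of a network are the node sets of its connected components,
ignoring directions. A set $A$ is \emph{ancestral} in $G$ if $G(v)\subseteq A$
for all $v\in A$.

Like \citet{rios2025}, we assume that the best score of a single node,
\[
s(v\mid U)=\max\{\sigma(v,P): P\subseteq U\setminus\{v\}\text{ permitted}\},
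\]
can be computed in polynomial time for any $U\subseteq V$. This covers bounded
in-degree, as well as their search space of preselected parents plus one further
parent. Adding, subtracting or comparing scores counts as one step. Nothing else
is assumed about the scores, except in the quadratic bound for matchings.

Several networks may be optimal. \citet{rios2025} use the numbering of the nodes
to break ties, and we likewise fix a rule (Section~\ref{sec:ties}) and call the
network it selects \emph{the optimum}. The rule does not matter for the main
result when all optimal networks have small components, as happens when a
network with small components is optimal uniquely up to Markov equivalence.

\section{Certifying exact causal discovery}\label{sec:cert}

Fix an optimal network $\Gs$ and let $C$ be one of its components.

\begin{definition}
A network $G$ on $X$ is \emph{correct on} $C$ if $G(v)=\Gs(v)$ for all
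$v\in C\cap X$.
\end{definition}

In that case $C\cap X$ is ancestral in $G$, because the parents of its nodes lie
both in $C$ and in $X$.

\begin{lemma}[Exchange]\label{lem:exchange}
If $G$ and $H$ are networks on $X$ and $G$ is correct on $C$, then
$\sigma_{C\cap X}(H)\le\sigma_{C\cap X}(G)$.
\end{lemma}
\begin{proof}
Put $S=C\cap X$. In $\Gs$, replace the parent sets of the nodes of $S$ by those
of $H$. Nodes of $V\setminus C$ still have their parents in $V\setminus C$, and
nodes of $S$ now have theirs in $X\subseteq(V\setminus C)\cup S$. So no edge
points backwards in the sequence $V\setminus C,\ S,\ C\setminus S$. Within each
of these three sets the edges come from a single DAG, so the result is acyclic.
Its score cannot exceed that of $\Gs$, which gives
$\sigma_S(H)\le\sigma_S(\Gs)=\sigma_S(G)$.
\end{proof}

For $A\subseteq V$, let $\beta(A)$ be the maximum of $\sigma_A(H)$ over all
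networks $H$ on $V$. The nodes outside $A$ may be left without parents and
placed first in a topological order. Choosing which node of $A$ comes next gives
the usual recurrence
\begin{equation}\label{eq:beta}
\beta(\emptyset)=0,\qquad
\beta(A)=\max_{v\in A}\bigl\{s(v\mid V\setminus A)+\beta(A\setminus\{v\})\bigr\},
\end{equation}
so $\beta(A)$ costs at most $|A|2^{|A|}$ evaluations of $s$.

\begin{corollary}[Certificate]\label{cor:cert}
A network $G$ on $V$ is optimal if and only if $\sigma_A(G)=\beta(A)$ for every
component $A$ of $G$.
\end{corollary}
\begin{proof}
If the equalities hold, every network $H$ on $V$ has
$\sigma(H)=\sum_A\sigma_A(H)\le\sum_A\beta(A)=\sigma(G)$. The converse is
Lemma~\ref{lem:exchange} with $\Gs=G$ and $X=V$.
\end{proof}

An optimum with small components is therefore easy to recognise. It remains to
find it.

\section{Lowering the complexity with colours}\label{sec:lower}

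\subsection{Breaking ties}\label{sec:ties}

We charge each edge $u\to v$ a penalty $\varepsilon2^{pv+u}$, with
$\varepsilon>0$ infinitesimal. Concretely, each score carries its coefficient of
$\varepsilon$, an integer of $\bigO(p^2)$ bits, which is consulted only to
settle ties. Distinct parent sets of a node now have distinct scores, and so do
distinct networks on the same set.

The best parent set of $v$ within $U$ is still found in polynomial time. Go
through $U$ from the largest label down, and discard each node whose removal
leaves the original value $s(v\mid\cdot)$ unchanged. This works because the
penalty for a parent exceeds those for all smaller labels together.

For the rest of this section $\sigma$ denotes the penalised score, and $\Gs$ its
unique maximiser, which is our optimum. It is also optimal for the original
score. Lemma~\ref{lem:exchange} holds for any score, so it applies to the
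penalised one.

\subsection{Merging networks}

Ordinary dynamic programming keeps the better of two candidates. That is not
enough here, since the worse candidate may be the one that is correct on $C$.
We can, however, keep the correct parts of both without knowing which they are.

\begin{theorem}[Merge]\label{th:merge}
From two networks $G,H$ on $X$ we can compute, in polynomial time, a network on
$X$ that is correct on every component of $\Gs$ on which $G$ or $H$ is correct.
\end{theorem}
\begin{proof}
If $G=H$ we return it. Otherwise name the networks so that
$\sigma(G)<\sigma(H)$. For a set $A$ ancestral in $G$, let $K_A$ take its parent
sets from $G$ on $A$ and from $H$ on $X\setminus A$. No edge enters $A$ from
outside, so $K_A$ is acyclic, and
\[
\sigma(K_A)=\sigma(H)+\sum_{v\in A}\bigl(\sigma(v,G(v))-\sigma(v,H(v))\bigr).
\]
In a directed graph with node weights of either sign, an ancestral set of
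maximum weight is given by one minimum cut \citep{picard1976}, which takes
polynomially many additions, subtractions and comparisons \citep{edmonds1972}.
We find the $A$ that maximises $\sigma(K_A)$, replace $G$ by $K_A$, and repeat.

\emph{There are at most $p$ rounds.} We have
$\sigma(K_A)\ge\sigma(K_\emptyset)=\sigma(H)>\sigma(G)$, so $K_A\ne G$. Each
parent set that changed became that of $H$. Hence the two networks disagree at
fewer nodes than before.

\emph{No round loses correctness.} The network $H$ is untouched. Suppose that
$G$ is correct on $C$, and put $S=C\cap X$. Then $S$, and hence $A\cup S$, is
ancestral in $G$. The network $K_{A\cup S}$ agrees with $G$ on $S$ and with
$K_A$ elsewhere, so by Lemma~\ref{lem:exchange}
\[
\sigma(K_{A\cup S})-\sigma(K_A)=\sigma_S(G)-\sigma_S(K_A)\ge0.
\]
Since $A$ was a maximiser and distinct networks do not tie, $K_A=K_{A\cup S}$,
which is correct on $C$.
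\end{proof}

To \emph{merge} a list of networks on $X$, we apply Theorem~\ref{th:merge} to
two of them at a time. The result is correct on every component on which some
member of the list is.

\subsection{Power set of colours}

\begin{theorem}\label{th:colour}
Given a colouring $\chi:V\to\{1,\dots,k\}$, we can compute in time
$2^kp^{\bigO(1)}$ a network $G^\chi$ on $V$ that is correct on every component
of $\Gs$ whose nodes have distinct colours.
\end{theorem}
\begin{proof}
For a set $T$ of colours, let $V_T=\chi^{-1}(T)$. We build a network $G_T$ on
$V_T$ for every $T$, by increasing size, starting from the network $G_\emptyset$
with no nodes. For $j\in T$, extend $G_{T\setminus\{j\}}$ to a network $G_{T,j}$
by giving each node of colour $j$ its best parent set within
$V_{T\setminus\{j\}}$. Then set
\[
G_T=\operatorname{merge}\bigl(G_{T,j}:j\in T\bigr),\qquad
G^\chi=G_{\{1,\dots,k\}}.
\]
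Each of the $2^k$ sets takes polynomial time.

Let $C$ be a component whose nodes have distinct colours. For the analysis,
rename the colours so that they increase along a topological order of $\Gs$ on
$C$, and write $[j]=\{1,\dots,j\}$. We show by induction that $G_{[j]}$ is
correct on $C$. For $j=0$ there is nothing to check. For $j\ge1$ it suffices, by
Theorem~\ref{th:merge}, to show that $G_{[j],j}$ is correct on $C$.

If $C$ has no node of colour $j$, this is the induction hypothesis. Otherwise
let $v$ be that node and $P$ the parent set it receives. Since
$\Gs(v)\subseteq V_{[j-1]}$, we have $\sigma(v,P)\ge\sigma(v,\Gs(v))$. Replacing
$P$ by $\Gs(v)$ gives a network on $V_{[j]}$ that is correct on $C$, so
Lemma~\ref{lem:exchange} gives the reverse inequality. Distinct parent sets do
not tie, and therefore $P=\Gs(v)$.
\end{proof}

\section{Polynomial causal discovery}\label{sec:poly}

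\subsection{Small components}

A family of colourings $V\to\{1,\dots,k\}$ is \emph{perfect} if every set of at
most $k$ nodes receives distinct colours under one of them. For $k\le p$, a
perfect family of size $e^kk^{\bigO(\log k)}\log p$ can be constructed
deterministically in time $e^kk^{\bigO(\log k)}p\log p$ \citep{naor1995}.

\begin{mainalg}
For $k=1,2,\dots,p$:
\begin{enumerate}
\item Compute $G^\chi$ for each $\chi$ in a perfect family with $k$ colours, and
merge these networks into one network $G$.
\item If every component $A$ of $G$ has at most $k$ nodes, test whether they all
satisfy $\sigma_A(G)=\beta(A)$ for the original score. If so, return $G$.
\end{enumerate}
\end{mainalg}

\begin{theorem}\label{th:main}
On every input, the main algorithm returns an optimal network and certifies its
optimality. If the largest component of the optimum has $\kappa$ nodes, it takes
time $6^{\kappa}p^{\bigO(1)}$. In particular, exact discovery is polynomial when
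the optimum lies in any class of networks whose components have
$\bigO(\log p)$ nodes.
\end{theorem}
\begin{proof}
Any network returned is optimal by Corollary~\ref{cor:cert}. If the algorithm
reaches $k=\kappa$, each component of $\Gs$ receives distinct colours under some
$\chi$. By Theorems~\ref{th:colour} and~\ref{th:merge}, $G$ is then correct on
every component. So $G=\Gs$, and it passes step~2 by Corollary~\ref{cor:cert}.
Round $k$ takes time $(2e)^kk^{\bigO(\log k)}p^{\bigO(1)}$. Since $2e<6$,
summing over $k\le\kappa$ gives the bound.
\end{proof}

Perfect families only serve to make the algorithm deterministic. A uniformly
random colouring gives distinct colours to a set of at most $k$ nodes with
probability at least $k!/k^k\ge e^{-k}$. For $k\ge\kappa$, a list of
$\lceil e^k\ln(2p)\rceil$ random colourings therefore serves all the components
with probability at least $1/2$.

\subsection{Matchings}

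For the quadratic bound we use the same setting as \citet{rios2025}. Every
single parent is permitted, and single edges are score-equivalent, so that the
gain
\[
g(u,v)=\sigma(v,\{u\})-\sigma(v,\emptyset)
\]
is symmetric. The score tables are precomputed, so a gain costs $\bigO(1)$ and
an evaluation of $s$ costs $\bigO(p)$. No tie-breaking is needed.

\begin{theorem}\label{th:matching}
If some optimal network is a matching, then one can be found and certified in
time $\bigO(p^2)$.
\end{theorem}
\begin{proof}
Among optimal networks that are matchings, take one with fewest edges. All its
edges have positive gain, and by symmetry every orientation of it is optimal.
Suppose that a non-adjacent pair $u,v$ had positive gain. We could orient the
matching so that $v$ has no parent and add $u\to v$, raising the score without
creating a cycle. So the matching consists exactly of the pairs with positive
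gain, which we list in time $\bigO(p^2)$. Its components have at most two nodes,
so the test of Corollary~\ref{cor:cert} needs $\bigO(p)$ evaluations of $s$.
\end{proof}

If the pairs with positive gain do not form a matching, or the test fails, we
continue with the main algorithm. A single exact algorithm thus achieves both
bounds.

\section{Comparison with divide-and-conquer}\label{sec:compare}

The scheme of \citet{rios2025} maintains a partition of the nodes into blocks.
Initially, two nodes are joined if adding one as a parent of the other raises
the score whatever the other parents are. Each round finds a network attaining
$\beta(A)$ for every block $A$, and draws an edge $B\to A$ when $A$ uses a
parent in another block $B$. Blocks on common cycles are then joined. The
polynomial bound is deduced by taking each search to be exponential only in the
size of a component of the optimum. A cycle of blocks can, however, run through
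many components.

Let $\Gamma$ be a strongly connected loopless digraph on $\{1,\dots,m\}$, with
$m\ge2$ and in-degrees at most two. Take nodes $x_i,y_i,z_i$ for each $i$, and
permit up to three parents. Empty parent sets score $0$, we set
\begin{gather*}
\sigma\bigl(x_i,\{y_i\}\cup\{x_j:j\to i\text{ in }\Gamma\}\bigr)=1,\qquad
\sigma(y_i,\{x_i\})=2,\\
\sigma(y_i,\{z_i\})=\sigma(z_i,\{y_i\})=3,
\end{gather*}
and all other parent sets score $-1$. The $i$th triple scores $5$ as the chain
$x_i\to y_i\to z_i$, and at most $4$ under any other acyclic choice. The unique
optimum therefore consists of $m$ disjoint chains, and $\kappa=3$.

For any $u\ne v$ there is a third node $w$ with
$\sigma(v,\{u,w\})=-1\le\sigma(v,\{w\})$, so the initial blocks are single
nodes. In the first round each node takes its best parent set. This produces the
blocks $\{y_i,z_i\}$ and one block $A=\{x_1,\dots,x_m\}$ of size $p/3$. The
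second round must then compute $\beta(A)$. The nodes $x_i$ with $i\in I$ can all
score $1$ exactly when $I$ induces an acyclic subgraph of $\Gamma$. Hence
$m-\beta(A)$ is the size of a minimum feedback vertex set of $\Gamma$.

Computing that size is NP-hard for in-degree at most two
\citep[problem GT7]{garey1979}. It stays so for strongly connected digraphs,
since it is additive over strong components. Unless $\mathrm{P}=\mathrm{NP}$,
the scheme is therefore not polynomial even for $\kappa=3$, however the search
within a block is carried out. Blocks can also grow large under a
score-equivalent score (Supplementary Material, Section~\ref{sec:equiv}).

\section{Discussion}\label{sec:discussion}

The polynomial result stated by \citet{rios2025} holds, and its proof needs only
one property of decomposable scores: an ancestral part of an optimal component
gains nothing from parents outside that component. Lemma~\ref{lem:exchange}
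expresses this, and we used it once each to certify, to merge and to extend
networks. Because merging preserves all correct components at once, the
algorithm never commits to a partition of the nodes before the final test.
The lemma needs optimality among all networks, which is why the result does not
conflict with the hardness of the constrained problem \citep{gruttemeier2022}.

Our bounds are worst-case ones, and we make no claim to match the practical
speed of pruned order searches. Also, $\kappa$ refers to the optimum after ties
are broken. If a network with components of at most $k$ nodes ties exactly with
one that has larger components, the rule may select the latter. For that
situation Section~\ref{sec:anyties} gives time $p^{\bigO(k)}$, and we leave open
whether $2^{\bigO(k)}p^{\bigO(1)}$ is possible there too.

\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(1997)]{aggarwal1997}
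C.~C. Aggarwal, J.~B. Orlin and R.~P. Tai.
Optimized crossover for the independent set problem.
\emph{Operations Research}, 45:226--234, 1997.

\bibitem[Alon et~al.(1995)]{alon1995}
N.~Alon, R.~Yuster and U.~Zwick.
Color-coding.
\emph{Journal of the ACM}, 42:844--856, 1995.

\bibitem[Chickering(1996)]{chickering1996}
D.~M. Chickering.
Learning Bayesian networks is NP-complete.
In \emph{Learning from Data: Artificial Intelligence and Statistics V},
pages 121--130. Springer, 1996.

\bibitem[Chow and Liu(1968)]{chow1968}
C.~K. Chow and C.~N. Liu.
Approximating discrete probability distributions with dependence trees.
\emph{IEEE Transactions on Information Theory}, 14:462--467, 1968.

\bibitem[Edmonds and Karp(1972)]{edmonds1972}
J.~Edmonds and R.~M. Karp.
Theoretical improvements in algorithmic efficiency for network flow problems.
\emph{Journal of the ACM}, 19:248--264, 1972.

\bibitem[Garey and Johnson(1979)]{garey1979}
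M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. Freeman, 1979.

\bibitem[Gr\"uttemeier and Komusiewicz(2022)]{gruttemeier2022}
N.~Gr\"uttemeier and C.~Komusiewicz.
Learning Bayesian networks under sparsity constraints: a parameterized
complexity analysis.
\emph{Journal of Artificial Intelligence Research}, 74:1225--1267, 2022.

\bibitem[Gr\"uttemeier et~al.(2021)]{gruttemeier2021}
N.~Gr\"uttemeier, C.~Komusiewicz and N.~Morawietz.
Efficient Bayesian network structure learning via parameterized local search on
topological orderings.
In \emph{AAAI Conference on Artificial Intelligence}, 2021. arXiv:2204.02902.

\bibitem[Koivisto and Sood(2004)]{koivisto2004}
M.~Koivisto and K.~Sood.
Exact Bayesian structure discovery in Bayesian networks.
\emph{Journal of Machine Learning Research}, 5:549--573, 2004.

\bibitem[Lempitsky et~al.(2010)]{lempitsky2010}
V.~Lempitsky, C.~Rother, S.~Roth and A.~Blake.
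Fusion moves for Markov random field optimization.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence},
32:1392--1405, 2010.

\bibitem[Naor et~al.(1995)]{naor1995}
M.~Naor, L.~J. Schulman and A.~Srinivasan.
Splitters and near-optimal derandomization.
In \emph{36th Annual Symposium on Foundations of Computer Science},
pages 182--191, 1995.

\bibitem[Picard(1976)]{picard1976}
J.-C. Picard.
Maximal closure of a graph and applications to combinatorial problems.
\emph{Management Science}, 22:1268--1272, 1976.

\bibitem[Rios et~al.(2025)]{rios2025}
F.~L. Rios, G.~Moffa and J.~Kuipers.
Exact discovery is polynomial for certain sparse causal Bayesian networks.
In \emph{Fourth Conference on Causal Learning and Reasoning}, PMLR
275:631--658, 2025. arXiv:2406.15012.

\bibitem[Silander and Myllym\"aki(2006)]{silander2006}
T.~Silander and P.~Myllym\"aki.
A simple approach for finding the globally optimal Bayesian network structure.
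In \emph{22nd Conference on Uncertainty in Artificial Intelligence}, 2006.

\bibitem[Yuan and Malone(2013)]{yuan2013}
C.~Yuan and B.~Malone.
Learning optimal Bayesian networks: a shortest path perspective.
\emph{Journal of Artificial Intelligence Research}, 48:23--65, 2013.

\end{thebibliography}

\appendix
\setcounter{section}{18}
\section{Supplementary Material}

Nothing below is used in the proofs of Theorems~\ref{th:main}
and~\ref{th:matching}.

\subsection{A score-equivalent example}\label{sec:equiv}

Take nodes $x_i,y_i,z_i$ with indices modulo $m\ge3$, and permit up to two
parents. Give unordered pairs and triples the weights
\begin{gather*}
\omega(x_iy_i)=\omega(y_iz_i)=10,\qquad \omega(x_ix_{i+1})=-1,\\
\omega(x_iy_iz_i)=3,\qquad \omega(x_iy_ix_{i+1})=2,
\end{gather*}
and give all other pairs and triples weight $-20$. Define
$\sigma(v,P)=\sum_{\emptyset\ne Q\subseteq P}\omega(Q\cup\{v\})$. A network then
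collects the weights of its edges, triangles and v-structures, so Markov
equivalent networks have equal scores.

Consider the five sets displayed for index $i$, together with $x_iz_i$ and
$y_ix_{i+1}$. These groups are disjoint for different $i$. If either of the last
two pairs is an edge, the group contributes at most $5$. Otherwise its first
triple requires $x_i\to y_i\leftarrow z_i$ and its second requires
$y_i\to x_i\leftarrow x_{i+1}$, which are incompatible. So the group contributes
at most $23$, with equality only if its edges are exactly
$x_i\to y_i\leftarrow z_i$. All sets outside the groups have negative weight.
The unique optimum thus consists of these $m$ disjoint v-structures.

Every pair $uv$ lies in a triple $uvw$ of weight $-20$, so adding $u$ to the
parent set $\{w\}$ of $v$ lowers the score. The divide-and-conquer scheme
therefore starts from single nodes. The best parent sets of $x_i$, $y_i$ and
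$z_i$ are $\{y_i,x_{i+1}\}$, $\{x_i,z_i\}$ and $\{y_i\}$. These form a strongly
connected graph, so after one round the whole of $V$ is a single block, although
$\kappa=3$.

\subsection{Arbitrary ties}\label{sec:anyties}

Here we use the original scores, without penalties.

\begin{theorem}
If some optimal network $\Gs$ has components of at most $k$ nodes, then an
optimal network can be found and certified in time $p^{\bigO(k)}$, without
knowing $k$.
\end{theorem}
\begin{proof}
We grow a network $G$ on a set $B$, starting from $B=\emptyset$. At each step we
search, by increasing size, for a non-empty $S\subseteq V\setminus B$ such that
$G$ extends to a network on $B\cup S$ that keeps the parent sets on $B$ and
scores $\beta(S)$ on $S$. The best extension is given by
recurrence~\eqref{eq:beta} with $B\cup S$ in place of $V$. We then adopt this
extension and add $S$ to $B$. Throughout, $\sigma(G)$ is the sum of the bounds
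$\beta(S)$ over the sets added, so no network on $V$ scores more on $B$. When
$B=V$ this certifies optimality.

It remains to show that a suitable $S$ with $|S|\le k$ exists while $B\ne V$.
Let $K$ take its parent sets from $G$ on $B$ and from $\Gs$ elsewhere. It is
acyclic and scores at least $\sigma(\Gs)=\sum_C\beta(C)$, where $C$ runs over
the components of $\Gs$. Hence $\sigma_C(K)=\beta(C)$ for every $C$.

Choose $C\not\subseteq B$, put $S=C\setminus B$, and let $H$ attain $\beta(S)$.
Take parent sets from $G$ on $B$ and from $H$ on $S$, and leave all others
empty. This is a network on $V$ whose score on $C$ is
$\sigma_C(K)-\sigma_S(\Gs)+\beta(S)$. That score cannot exceed $\beta(C)$, so
$\sigma_S(\Gs)=\beta(S)$. The parent sets of $\Gs$ on $S$ lie in
$C\subseteq B\cup S$, and so they provide the required extension.
\end{proof}

\end{document}
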